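# Sharp Tests for Unobserved Mediator–Outcome Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis usually assumes that no unobserved confounder links the mediators to the outcome. The generalized causal sensitivity analysis of Frauen, Melnychuk and Feuerriegel keeps this assumption, but lets each of these variables share a confounder of its own with the treatment. Neither an observational study nor a randomized trial can refute the resulting graph. In this paper, we determine when the two together can. For a binary treatment, one discrete mediator and an arbitrary outcome, we derive all testable implications. They test precisely the cross-world part of the assumption. For the distributions that enter a path-specific effect, they reduce to one explicit family of inequalities. We also find the exact confounding strength at which refutation becomes possible: $\Gamma>1+1/\sqrt{p(1-p)}$ for propensity score $p$, with any number of mediators. Finally, we classify the complexity of the complete test on finite tables. It is a linear program for two treatment levels and one mediator, and NP-hard with more of either.

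## 1 Introduction

Direct and indirect effects describe how a treatment works. Their identification rests on the independence of quantities that are never seen together, such as a patient's mediator without treatment and the same patient's outcome response under treatment [2]. This *cross-world* independence is commonly regarded as beyond empirical scrutiny [3].

Frauen, Melnychuk and Feuerriegel [1] study such effects when the treatment is confounded. In their graph, every mediator and the outcome has a separate unobserved confounder, and all these confounders point into the treatment. Their generalized marginal sensitivity model (GMSM) limits the strength of each one. That the confounders are separate is their main structural assumption, and they leave its justification to domain knowledge.

This graph suggests a question: **what does it imply on its own, whatever the sensitivity parameters?** Equivalently, given an observational study, which results of a trial in the same population would prove the graph wrong? Without mediators, the answer is Manski's bound [4]. With mediators, there is a further restriction, because two independent variables cannot both predict the same treatment very well.

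**Contributions:**

1. We characterize all observational and trial distributions that the graph can generate for a binary treatment and one mediator (Theorem 1).
2. We give a closed-form identified set for a class of path-specific effects with any number of mediators (Theorem 2). It shows when the worst-case shifts of [1] can occur together.
3. We derive the exact sensitivity parameter up to which the graph cannot be refuted, also for multi-valued treatments (Theorem 3).
4. We prove that the setting of Theorem 1 is the only one with a complete polynomial-time test, unless P = NP (Theorem 4).

## 2 Related work

**Sensitivity analysis:** The marginal sensitivity model (MSM) is due to Tan [5]. Its sharp bounds were derived in [6] and extended to mediators in [1]. A trial can bound its parameter from below [7]. Sensitivity analyses for mediator–outcome confounding [8, 9] take the strength of that confounding as an input. We ask when the data force it to be present.

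**Constraints in graphs with latent variables:** Inequalities that depend only on the confounded components of a graph [10] cannot distinguish separate confounders from a shared one. The closest works are [11] and [12]. The former shows that interventions on all subsets of variables distinguish such structures. The latter derives constraints on combined observational and interventional data in three-variable graphs, in order to exhibit quantum violations. The existence of constraints in graphs of this kind is therefore known. For discrete variables, compatibility can be written as a polynomial program over exponentially many response types [13, 14]. Linear formulations are available under graphical conditions [15, 16].

**Independent signals and auctions:** Our tools come from outside causal inference. The question of how informative two independent signals can be about a binary state is solved in [17, 18, 19]. The threshold construction and the conjugate distributions in our proofs are adapted from these works, where the constant $3/4$ of Example 1 also appears. Border's theorem [20] describes the winning probabilities of independent bidders. Our problem has two additional features: the outcome signal depends on the mediator, and the joint law of the two potential mediators is unknown.

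**Research gap:** We know of no explicit and complete description of the constraints in the graph of [1], of no threshold for when they bind, and of no result on their complexity.

## 3 Problem setup

**Notation:** We condition on the observed covariates throughout and omit them. The treatment $A$ takes values in $\{0,\dots,k-1\}$ with probabilities $p_a>0$. We write $\mathbf W=(W_1,\dots,W_{\ell+1})=(M_1,\dots,M_\ell,Y)$ and $\bar{\mathbf W}_i=(W_1,\dots,W_i)$. The mediators take finitely many values, and $Y$ is real. The vector $\mathbf W(a)$ denotes $\mathbf W$ under $do(A=a)$.

**Definition 1 (Separated SCM).** A structural causal model (SCM) is *separated* if

$$
A=f_A(U_1,\dots,U_{\ell+1},\varepsilon),\qquad W_i=f_i(A,\bar{\mathbf W}_{i-1},U_i), \tag{1}
$$

where $U_1,\dots,U_{\ell+1},\varepsilon$ are independent.

This is the graph in Fig. 1 of [1], with the noise of $W_i$ absorbed into $U_i$. As usual, we read the absence of common causes as independence.

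**Definition 2 (Separability).** An observational study and a trial identify the measures

$$
O_a=\mathbb P(A=a,\ \mathbf W\in\cdot)\qquad\text{and}\qquad T_a=\mathbb P(\mathbf W(a)\in\cdot),
$$

respectively. A pair $(O,T)$ is *consistent* if $O_a\le T_a$ for all $a$. It is *separable* if a separated SCM generates it.

In a separated SCM, the conditional law of $W_i$ under $T_a$, given a history $h$ of positive probability, is the law of $f_i(a,h,U_i)$. These conditional laws are the factors of the causal query in [1, Eq. (1)]. For fixed $O$, the separable pairs thus describe the identified set when no sensitivity constraint is imposed.

Either data source alone can be explained without any confounding. Consistency is Manski's bound, and it holds in every SCM. Independence within each treatment arm adds nothing to it.

**Proposition 1.** *Every consistent pair is generated by a model of the form (1), with possibly dependent $U_i$, in which the random functions $f_1(a,\cdot,U_1),\dots,f_{\ell+1}(a,\cdot,U_{\ell+1})$ are independent for each fixed $a$.*

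*Proof.* See Appendix B.1. ∎

Hence, every constraint beyond consistency is a test of cross-world independence. This does not conflict with [3], because our constraints bind only when the treatment is confounded.

## 4 Testing for mediator–outcome confounding

### 4.1 All testable implications for one mediator

We begin with some intuition for $k=2$ and $\ell=1$. Let $\nu_a$ be the law of $M$ under $T_a$, and let $\kappa_{a,m}$ be the law of $Y$ given $M=m$ under $T_a$. Choose a set $F$ of mediator values, and outcome sets $E_m$ with $\kappa_{1,m}(E_m)=t$ for all $m$.

In a separated SCM, the event $Y(1)\in E_{M(1)}$ has probability $t$ given $U_1$. It is therefore independent of the event $M(0)\in F$. The union of these two events contains all untreated units with $M\in F$ and all treated units with $Y\in E_M$. This gives

$$
\mathbb P(A=0,M\in F)+\mathbb P(A=1,Y\in E_M)\le t+(1-t)\,\nu_0(F). \tag{2}
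$$

For a complete description, put $O_{a,m}=\mathbb P(A=a,M=m,Y\in\cdot)$ and define the *selection curves*

$$
R_{a,m}(t)=\sup\Big\{\int f\,dO_{a,m}\ :\ 0\le f\le1,\ \int f\,d\kappa_{a,m}=t\Big\},\qquad t\in[0,1]. \tag{3}
$$

A *plan* consists of two nonnegative arrays $x_0,x_1$, indexed by pairs $z=(z_0,z_1)$ of mediator values. With $\gamma=x_0+x_1$, they must satisfy

$$
\sum_{z:z_a=m}\gamma(z)=\nu_a(m),\qquad \sum_{z:z_a=m}x_a(z)=\mathbb P(A=a,M=m)\qquad\text{for all }a,m. \tag{4}
$$

The entry $x_a(z)$ is a candidate for the probability that $A=a$ and $(M(0),M(1))=z$.

**Theorem 1.** *Let $k=2$ and $\ell=1$. For a consistent pair $(O,T)$, the following are equivalent.*

*(i) The pair is separable.*

*(ii) Some plan satisfies*

$$
R_{a,m}(t)\le\sum_{z:z_a=m}\min\{t\,\gamma(z),\,x_a(z)\}\qquad\text{for all }a,m,t. \tag{5}
$$

*(iii) For all bounded measurable $\phi_0,\phi_1$,*

$$
\sum_a\int\phi_a\,dO_a\le\max_\gamma\sum_z\gamma(z)\int_0^1\max\{q_{0,z_0}(v),\,q_{1,z_1}(1-v)\}\,dv. \tag{6}
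$$

*Here $\gamma$ ranges over the couplings of $\nu_0$ and $\nu_1$, and $q_{a,m}$ is the quantile function of $\phi_a(m,Y)$ under $\kappa_{a,m}$.*

*Proof.* See Appendix B.2. ∎

Independence is a nonconvex restriction, but (5) is convex in the plan. The reason is that the outcome's confounder can always be taken to act on the treatment through a single uniform threshold variable. This one variable serves all mediator values and both arms, so the exponentially many response types of the outcome disappear. The right-hand side of (6) is a bicausal transport value in the sense of [21].

### 4.2 Closed form for path-specific effects

We now allow any $\ell\ge1$ and consider the query of [1] with treatment sequence $(0,1,\dots,1)$. Up to relabeling the arms, this is the example of a path-specific effect given there. For $\ell=1$, it is the cross-world term of the natural direct and indirect effects.

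Write $M=M_1$ and $\mathbf Y=(M_2,\dots,M_\ell,Y)$. The query depends only on the law $\nu$ of $M(0)$ and on the laws $\kappa_{1,m}$ of $\mathbf Y$ under $do(A=1,M=m)$. Define $R_{1,m}$ by (3) with $\mathbf Y$ in place of $Y$, and put $o(m)=\mathbb P(A=0,M=m)$.

**Theorem 2.** *Let $k=2$. A separated SCM with observational law $O$ and prescribed $\nu$ and $(\kappa_{1,m})_m$ exists if and only if*

$$
\sum_m R_{1,m}(t)\le\sum_m\min\{t\,\nu(m),\ \nu(m)-o(m)\}\qquad\text{for all }t\in[0,1]. \tag{7}
$$

*Proof.* See Appendix B.3. ∎

Condition (7) is inequality (2), optimized over $F$ and over randomized sets $E_m$. No latent quantity remains in it. Optimizing the query subject to (7) gives its sharp no-assumptions bounds in this graph.

The theorem also applies to the maximally shifted distributions of [1, Theorem 1], which Algorithm 1 of that paper selects one variable at a time.

**Corollary 1.** *Let $k=2$ and $\ell=1$, and consider the MSM with parameters $\Gamma_M,\Gamma_Y>1$. Suppose that all cells $(a,m)$ have positive probability, that $Y$ has continuous conditional laws, and that the cut at $\Gamma_M/(1+\Gamma_M)$ splits no atom of the mediator. The maximal shifts of $M$ in arm $0$ and of $Y$ in arm $1$ arise from one separated SCM if and only if*

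$$
p_0p_1(\Gamma_M-1)(\Gamma_Y-1)\le1 .
$$

*Proof.* See Appendix B.4. ∎

### 4.3 How much confounding a refutation needs

For $\Gamma>1$, define

$$
\pi_a^\pm=\frac{p_a}{p_a+(1-p_a)\Gamma^{\mp1}},\qquad t_a=\frac{1+(\Gamma-1)p_a}{1+\Gamma}.
$$

We say that $(O,T)$ has *strength at most $\Gamma$* if $\pi_a^-T_a\le O_a\le\pi_a^+T_a$ for all $a$. This is the weighted GMSM constraint with weight $p_a$, imposed on $\mathbf W(a)$. It can be checked from the two data sources. It holds whenever the full vector of confounders satisfies that constraint, whether or not they are separate.

**Theorem 3.** *Fix $(p_a)$ and $\Gamma>1$. If*

$$
\frac{\Gamma}{1+\Gamma}\sum_{a\in J}p_a+\prod_{a\in J}(1-t_a)\le1\qquad\text{for all }J\subseteq\{0,\dots,k-1\}, \tag{8}
$$

*then every pair of strength at most $\Gamma$ is separable. For $\ell\ge k-1$, the converse holds. In particular, for a binary treatment and any $\ell\ge1$, a non-separable pair of strength at most $\Gamma$ exists if and only if*

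$$
\Gamma>1+\frac1{\sqrt{p_0p_1}} .
$$

*Proof.* See Appendix C.1. ∎

The binary threshold is smallest for a balanced treatment, where it equals $3$. An analyst who bounds the total confounding in advance can also test below this threshold.

**Corollary 2.** *Let $k=2$. A pair $(O,T)$ is generated by a separated SCM with $\mathbb P(A=1\mid U_1,\dots,U_{\ell+1})\in[\pi_1^-,\pi_1^+]$ if and only if the measures*

$$
O_a^\Gamma=\frac{O_a-\pi_a^-T_a}{\pi_1^+-\pi_1^-}
$$

*are nonnegative and $(O^\Gamma,T)$ is separable.*

*Proof.* See Appendix C.2. ∎

### 4.4 Complexity of the complete test

**Theorem 4.** *Fix $k\ge2$ and $\ell\ge1$, and let $(O,T)$ be given by finite rational tables. If $(k,\ell)=(2,1)$, separability is decidable in polynomial time. In every other case it is NP-hard, even for a binary outcome.*

*Proof.* See Appendix D. ∎

With a second mediator or a third arm, the data can force many events of one confounder to be pairwise disjoint. This encodes graph coloring, in the spirit of the hardness results for correlation polytopes [22].

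## 5 Examples

**Example 1 (Confounding that no trial detects).** We use a cross-world dependence of the kind discussed in [3]. Let $B,C$ be independent fair bits, and let $A=B$ with probability $\Gamma/(1+\Gamma)$, independently of both. Set

$$
M(0)=B,\qquad M(1)=C,\qquad Y(0,m)=0,\qquad Y(1,m)=\mathbb 1\{m=B\}.
$$

Within each arm, the mediator is independent of the outcome's response function. Even a trial that randomizes the mediator as well therefore finds no confounding. Nevertheless, the mediation formula gives $1/2$ for $\mathbb E[Y(1,M(0))]$, while the true value is $1$.

Inequality (2) with $F=\{0\}$ and $E_m=\{m\}$ reads

$$
\mathbb P(A=0,M=0)+\mathbb P(A=1,Y=M)\le 3/4 .
$$

The left-hand side equals $\Gamma/(1+\Gamma)$, so the graph is refuted for $\Gamma>3$. By Theorem 3, no test refutes it for $\Gamma\le3$. If $\Gamma=1.5$, Corollary 2 still refutes it under any assumed bound below $7/3$ on the total confounding.

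**Example 2 (The arms must be tested jointly).** Let $M(1)$ be a fair bit, with $\mathbb P(A=1\mid M(1))$ equal to $0.4$ or $0.6$, and let $Y(1)=A$. Let $M(0)$ be a fair bit independent of $A$, and let $Y(0)=A\,M(0)$.

Put $G(t)=\frac12\min\{t,0.4\}+\frac12\min\{t,0.6\}$. Condition (7) and its counterpart with the arms exchanged read

$$
G(t)\le\min\{t,\tfrac12\}\qquad\text{and}\qquad\tfrac12\min\{t,\tfrac12\}+\tfrac t4\le G(t).
$$

Both hold. In a separated SCM, however, arm $1$ forces $\mathbb P(A=1\mid U_1)\in\{0.4,0.6\}$. Arm $0$ forces the value $1/2$ whenever $M(0)=1$. Thus Theorem 1 is strictly stronger than the two closed-form families together.

## 6 Discussion

**Assumptions:** The trial and the observational study must describe the same population given the covariates. A violation refutes this assumption and the graph jointly. Passing the test does not verify the graph, as Example 1 shows for $\Gamma\le3$.

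**Estimation:** Our results concern population distributions. For sets fixed in advance, (2) involves only a few probabilities. We have not developed finite-sample tests that optimize over these sets.

**Conclusion:** A confounded treatment carries information about both potential worlds, and this makes cross-world independence refutable. For one mediator and a binary treatment, Theorem 1 extracts all of this information. Theorems 3 and 4 show how much confounding is needed and where complete tests become intractable.

## References

[1] D. Frauen, V. Melnychuk, S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023.

[2] J. Pearl. Direct and indirect effects. *UAI*, 2001.

[3] J. Robins, T. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 2011.

[4] C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

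[5] Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

[6] J. Dorn, K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

[7] P. De Bartolomeis, J. Abad, K. Donhauser, F. Yang. Hidden yet quantifiable: A lower bound for confounding strength using randomized trials. *AISTATS*, 2024.

[8] P. Ding, T. VanderWeele. Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika*, 2016.

[9] Y. Ohnishi, F. Li. Sensitivity analysis for causal mediation: Bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724, 2026.

[10] C. Kang, J. Tian. Inequality constraints in causal models with hidden variables. *UAI*, 2006.

[11] M. Ansanelli, E. Wolfe, R. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. Preprint, 2024.

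[12] P. Lauand, B. Bekele, E. Wolfe. Quantum non-classicality from causal data fusion. Preprint, 2024.

[13] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 2024.

[14] J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

[15] M. Sachs, G. Jonzon, A. Sjölander, E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *JCGS*, 2023.

[16] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

[17] S. Gutmann, J. Kemperman, J. Reeds, L. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 1991.

[18] I. Arieli, Y. Babichenko, F. Sandomirskiy, O. Tamuz. Feasible joint posterior beliefs. *Journal of Political Economy*, 2021.

[19] K. He, F. Sandomirskiy, O. Tamuz. Private private information. *EC*, 2022.

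[20] K. Border. Reduced form auctions revisited. *Economic Theory*, 2007.

[21] J. Backhoff, M. Beiglböck, Y. Lin, A. Zalashko. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 2017.

[22] I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 1991.

[23] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

## A Tools

**Recursive generation:** Any law of $\mathbf W$ can be generated as $W_i=h_i(\bar{\mathbf W}_{i-1},N_i)$ from independent uniform variables $N_i$, using conditional quantile functions. For a consistent pair, we write $e_a=dO_a/dT_a\in[0,1]$.

**Convex order:** Let $X,X'$ be integrable with equal means. The relation $X\le_{cx}X'$ is equivalent to $\mathbb E\min\{t,X\}\ge\mathbb E\min\{t,X'\}$ for all $t$. It is also equivalent to $\int_0^tX^\downarrow\le\int_0^tX'^\downarrow$ for all $t\in[0,1]$, where the arrow denotes decreasing rearrangement.

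By Strassen's theorem [23], there is then a coupling with $\mathbb E[X'\mid X]=X$. If $X=r(\xi)$ and $X'=g(\xi')$, we draw $\xi$ given $X$ and $\xi'$ given $X'$ independently. This yields a coupling with $\mathbb E[g(\xi')\mid\xi]=r(\xi)$.

**Lemma 1.** *Let $\kappa$ be a probability measure on a Euclidean space, let $\mu\ll\kappa$ be a finite measure, and let $R$ be their selection curve (3). Let $g\ge0$ be nonincreasing on $[0,1]$, with $R(t)\le\int_0^tg$ for all $t$ and equality at $t=1$. From a uniform variable $V$ and independent noise, one can generate $Y\sim\kappa$ with $\mathbb E[g(V);Y\in\cdot]=\mu$.*

*Proof.* Let $r=d\mu/d\kappa$. By the Neyman–Pearson lemma, $R(t)=\int_0^tr^\downarrow$. Hence $r(Y)\le_{cx}g(V)$, and some coupling has $\mathbb E[g(V)\mid Y]=r(Y)$. Draw $Y$ from its conditional law given $V$. ∎

**Border's theorem [20]:** Let $B_a$ be independent, finite-valued variables, and let $\pi_a$ be nonnegative functions. Consider randomized rules that see all $B_a$ and select at most one index. There is a rule that, for every $a$, selects $a$ with conditional probability $\pi_a(B_a)$ given $B_a$ if and only if

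$$
\sum_a\mathbb E[\pi_a(B_a);B_a\in E_a]\le1-\prod_a\mathbb P(B_a\notin E_a)\qquad\text{for all sets }E_a. \tag{9}
$$

## B Proofs of the characterizations

### B.1 Proof of Proposition 1

For each $a$, generate $\mathbf W(a)\sim T_a$ recursively from independent noises $N^a=(N_i^a)_i$. Couple $N^a$ with $A$ as follows. Given $N^a$, set $A=a$ with probability $e_a(\mathbf W(a))$. Otherwise choose $b\ne a$ with probability $p_b/(1-p_a)$.

All $k$ couplings give $A$ the law $(p_b)$. We can therefore join them by making the vectors $N^a$ conditionally independent given $A$. Put $U_i=(N_i^a)_a$, and use $\varepsilon$ to draw $A$ from its conditional law given all $U_i$. This model generates $(O,T)$, and $f_i(a,\cdot,U_i)$ depends only on $N_i^a$. ∎

### B.2 Proof of Theorem 1

Cells with $\nu_a(m)=0$ have $O_{a,m}=0$ and can be ignored.

**(i) ⇒ (ii):** Let $Z=(M(0),M(1))$ and $x_a(z)=\mathbb P(A=a,Z=z)$. This is a plan. The variable $Y_{a,m}=f_2(a,m,U_2)$ has law $\kappa_{a,m}$ and is independent of $Z$. For $f$ as in (3),

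$$
\int f\,dO_{a,m}=\sum_{z:z_a=m}\mathbb E[f(Y_{a,m});A=a,Z=z].
$$

Each term is at most $x_a(z)$ because $f\le1$. It is also at most $\mathbb E[f(Y_{a,m});Z=z]=t\gamma(z)$.

**(ii) ⇒ (i):** Draw $Z\sim\gamma$ and an independent uniform variable $V$. Put $V_1=V$, $V_0=1-V$ and $\pi_a=x_a/\gamma$. Almost surely, exactly one $a$ has $V_a<\pi_a(Z)$. Let $A$ be this value. The function

$$
g_{a,m}(v)=\sum_{z:z_a=m}\gamma(z)\,\mathbb 1\{v<\pi_a(z)\}
$$

is nonincreasing, and its integral over $[0,t]$ is the right-hand side of (5). By (4), equality holds in (5) at $t=1$.

Lemma 1 therefore yields $Y_{a,m}\sim\kappa_{a,m}$, generated from $V_a$ and fresh noise, such that

$$
\mathbb P(A=a,Z_a=m,Y_{a,m}\in\cdot)=\mathbb E[g_{a,m}(V_a);Y_{a,m}\in\cdot]=O_{a,m}.
$$

Let $U_1=Z$, and let $U_2$ consist of $V$ and the fresh noises. Then $M=Z_A$ and $Y=Y_{A,M}$ define a separated SCM that generates $(O,T)$.

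**(i) ⇒ (iii):** The left-hand side of (6) is $\mathbb E[\phi_A(\mathbf W(A))]$, which is at most $\mathbb E[\max_a\phi_a(\mathbf W(a))]$. Given $Z=z$, the two arguments of the maximum have quantile functions $q_{0,z_0}$ and $q_{1,z_1}$. Their expected maximum is largest under the countermonotone coupling. Indeed, this coupling attains the bound

$$
\mathbb P(\max\{X,X'\}>s)\le\min\{1,\mathbb P(X>s)+\mathbb P(X'>s)\}
$$

for every $s$. Averaging over $Z$ gives (6).

**(iii) ⇒ (i):** Fix $T$. Let $\mathcal K\subset L^1(T_0)\times L^1(T_1)$ be the set of density pairs $(e_0,e_1)$ generated by separated SCMs with trial laws $T$. We allow $p_a=0$ here, which does not affect the equivalence of (i) and (ii).

By that equivalence, $\mathcal K$ is convex: (4) is linear, the left-hand side of (5) is convex in $O$, and the right-hand side is concave in the plan. The set is also closed, because plans range over a compact set and $R_{a,m}(t)$ is $1$-Lipschitz in $e_a$.

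For any $\phi_0,\phi_1$, some member of $\mathcal K$ attains the right-hand side of (6). To construct it, draw $Z$ from an optimal $\gamma$. From an independent uniform $V$ and fresh noise, generate $Y_{a,m}\sim\kappa_{a,m}$ with

$$
\phi_0(m,Y_{0,m})=q_{0,m}(V),\qquad\phi_1(m,Y_{1,m})=q_{1,m}(1-V).
$$

Let $A$ maximize $\phi_a(Z_a,Y_{a,Z_a})$.

Thus, under (iii), no continuous linear functional strictly separates the given densities from $\mathcal K$. By the Hahn–Banach theorem, they belong to $\mathcal K$. ∎

### B.3 Proof of Theorem 2

The right-hand side of (7) equals

$$
\min_F\{t+(1-t)\nu(F)-o(F)\}. \tag{10}
$$

**Necessity:** Take functions $0\le f_m\le1$ with $\int f_m\,d\kappa_{1,m}=t$, and put $\xi=f_{M(1)}(\mathbf Y(1))$. Independence gives $\mathbb E[\xi\mid U_1]=t$. Pointwise,

$$
\xi\,\mathbb 1\{A=1\}+\mathbb 1\{A=0,M(0)\in F\}\le\xi+(1-\xi)\,\mathbb 1\{M(0)\in F\}.
$$

Taking expectations and optimizing over $(f_m)$ and $F$ gives (7).

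**Sufficiency:** At $t=0$, condition (7) forces $o\le\nu$ and $O_{1,m}\ll\kappa_{1,m}$. Let $J\sim\nu$ and $c(m)=1-o(m)/\nu(m)$. Then (7) becomes

$$
\sum_mR_{1,m}(t)\le\mathbb E\min\{t,c(J)\}, \tag{11}
$$

and both sides equal $p_1$ at $t=1$.

*Step 1: the mediator under treatment.* Each $R_{1,m}$ is continuous, concave and nondecreasing, and it vanishes at $0$. By (11), the slopes at $0$ sum to at most $1$. Define measures $\rho_m$ on $(0,1]$ by $\rho_m((t,1])=R_{1,m}'(t+)$ for $0\le t<1$. Their total mass is at most $1$. Add the missing mass to one of them as an atom at $0$.

Let $(M^*,S)$ have the law $\mathbb P(M^*=m,S\in\cdot)=\rho_m$. By construction,

$$
\mathbb E[\min\{t,S\};M^*=m]=R_{1,m}(t). \tag{12}
$$

*Step 2: coupling the two mediators.* By (11) and (12), $c(J)\le_{cx}S$. Couple $J$ with $(M^*,S)$ so that $\mathbb E[S\mid J]=c(J)$. Put $Z=(J,M^*)$ and

$$
x_1(z)=\mathbb E[S;Z=z],\qquad x_0(z)=\mathbb E[1-S;Z=z].
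$$

Jensen's inequality and (12) give (5) for $a=1$, with equality at $t=1$. Moreover, $\sum_{z:z_0=m}x_0(z)=\nu(m)(1-c(m))=o(m)$.

The construction for arm $1$ in Appendix B.2 now gives a joint law of $(Z,\mathbf Y(1),A)$. Under this law, $\mathbf Y(1)$ given $Z$ has law $\kappa_{1,Z_1}$, the treated units reproduce $O_1$, and $\mathbb P(A=0,Z_0=m)=o(m)$.

*Step 3: separating the remaining confounders.* Set $U_1=Z$ and $M(a)=Z_a$. For $i\ge2$, let $U_i=(N_i^0,N_i^1)$ consist of independent uniform variables. Given $M=m$, use $N^1$ to generate $\kappa_{1,m}$ recursively in arm $1$. In arm $0$, use $N^0$ to generate the observed law of $\mathbf Y$ given $A=0$ and $M=m$.

Draw $A$ from its conditional law given $(Z,\mathbf Y(1))$ in Step 2. This reproduces $O_1$. Since $(A,Z)$ is independent of $N^0$, it also reproduces $O_0$. ∎

### B.4 Proof of Corollary 1

For $W\in\{M,Y\}$, put $c_W=\Gamma_W/(1+\Gamma_W)$. In arm $a$, the maximal shift multiplies a set of observed conditional probability $c_W$ by $p_a+(1-p_a)/\Gamma_W$. It multiplies the complement by $p_a+(1-p_a)\Gamma_W$. The shifted probabilities of the first sets are

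$$
t_M=\frac{1+(\Gamma_M-1)p_0}{1+\Gamma_M},\qquad t_Y=\frac{1+(\Gamma_Y-1)p_1}{1+\Gamma_Y}.
$$

The left-hand side of (7) is the broken line through $(0,0)$, $(t_Y,p_1c_Y)$ and $(1,p_1)$. The right-hand side is concave with the same endpoints, so only $t=t_Y$ matters.

A minimizing $F$ in (10) is an upper level set of $o/\nu$, which takes two values. The empty set and the full set give the true inequalities $p_1c_Y\le t_Y$ and $p_1c_Y\le p_1$. The remaining set gives

$$
(1-t_Y)(1-t_M)\le p_1(1-c_Y)+p_0(1-c_M).
$$

Multiply by $(1+\Gamma_Y)(1+\Gamma_M)$, and put $\alpha=(\Gamma_Y-1)p_0$ and $\beta=(\Gamma_M-1)p_1$. The inequality becomes $(1+\alpha)(1+\beta)\le2+\alpha+\beta$, that is, $\alpha\beta\le1$. ∎

## C Proofs of the threshold results

### C.1 Proof of Theorem 3

Direct calculation gives

$$
t_a\pi_a^+=\frac{\Gamma p_a}{1+\Gamma},\qquad(1-t_a)\pi_a^-=\frac{p_a}{1+\Gamma}. \tag{13}
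$$

**Sufficiency:** Generate each $\mathbf W(a)\sim T_a$ recursively, from noises $N_i^a$ that are independent over both $i$ and $a$. Put $U_i=(N_i^a)_a$. Using $\varepsilon$, draw conditionally independent bits $B_a$ with success probabilities

$$
\frac{e_a(\mathbf W(a))-\pi_a^-}{\pi_a^+-\pi_a^-}.
$$

The pairs $(\mathbf W(a),B_a)$ are independent across arms. By (13), $\mathbb P(B_a=1)=t_a$.

We verify (9) for $\pi_a(1)=\pi_a^+$ and $\pi_a(0)=\pi_a^-$. If some $E_a=\{0,1\}$, the right-hand side is $1$ and (9) holds. If every $E_a$ is $\emptyset$ or $\{1\}$, then (9) is (8) by (13).

Finally, suppose that $E_a=\{0\}$. Its term on the left is at most $p_a\mathbb P(B_a\in E_a)$, and the right-hand side is affine in $\mathbb P(B_a\in E_a)$. The inequality thus follows from a convex combination of the cases $E_a=\emptyset$ and $E_a=\{0,1\}$. Induction on the number of such arms completes the check.

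Let $A$ be the index selected by the rule in Border's theorem. Since $\sum_ap_a=1$, an index is selected almost surely. Independence across arms gives $\mathbb P(A=a\mid\mathbf W(a),B_a)=\pi_a(B_a)$. Hence $\mathbb P(A=a\mid\mathbf W(a))=e_a(\mathbf W(a))$, as required.

**Necessity:** Let $\ell\ge k-1$. Under $T_a$, let $W_{a+1}$ be Bernoulli$(t_a)$ and let all other coordinates be $0$. Set $e_a=\pi_a^+$ if $W_{a+1}=1$, and $e_a=\pi_a^-$ otherwise. This pair has strength at most $\Gamma$.

In a separated SCM, $W_{a+1}(a)$ is almost surely a function of $U_{a+1}$ alone. The events $\{W_{a+1}(a)=1\}$ are therefore independent. They contain the disjoint events $\{A=a,W_{a+1}=1\}$, which have probabilities $t_a\pi_a^+$. Taking the union over $a\in J$ gives (8).

**Binary treatment:** Condition (8) always holds for singletons, since $\pi_a^+\le1$. As $t_0+t_1=1$, the remaining condition is $t_0t_1\le1/(1+\Gamma)$. Multiplying by $(1+\Gamma)^2$ gives $\Gamma+p_0p_1(\Gamma-1)^2\le1+\Gamma$. ∎

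### C.2 Proof of Corollary 2

Put $\Delta=\pi_1^+-\pi_1^-$ and $U=(U_1,\dots,U_{\ell+1})$, and note that $\pi_0^-=1-\pi_1^+$. The constraint holds exactly when

$$
\mathbb P(A=a\mid U)=\pi_a^-+\Delta\,b_a(U)
$$

for some probability vector $(b_0(U),b_1(U))$. Replacing the treatment mechanism by $b$ leaves $T$ unchanged and turns $O$ into $O^\Gamma$. This replacement is reversible. ∎

## D Proof of Theorem 4

### D.1 Two arms and one mediator

First check consistency. If $Y$ takes $n$ values, each $R_{a,m}$ is piecewise linear with at most $n$ pieces, which are found by sorting likelihood ratios. The right-hand side of (5) is concave in $t$, so it suffices to impose (5) at the breakpoints. With one auxiliary variable for each minimum, conditions (4) and (5) form a linear program of polynomial size.

### D.2 A hard packing problem

Given a graph $G$, let $H_0$ have the vertices $(w,c)$ for $w\in V(G)$ and $c\in\{1,2,3\}$. Join $(w,c)$ to $(w,c')$ for $c\ne c'$, and to $(w',c)$ for $ww'\in E(G)$. Let $n_0\ge3|V(G)|$ be the number of edges of $H_0$.

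Obtain $H$ by replacing each edge $uv$ of $H_0$ with a path $u,u',u'',v$ through two new vertices. Then $H$ is tripartite, with the original, primed and doubly primed vertices as its parts. Assign the weight $\beta_v=2/3$ to primed vertices and $\beta_v=1/3$ to all others. Put $\eta=1/(6n_0)$.

A *packing with weights $\beta'$* is a family of events $E_v$ with $\mathbb P(E_v)=\beta'_v$ that are almost surely disjoint along the edges of $H$.

**Lemma 2.** *Whenever $\beta-\eta\le\beta'\le\beta$, a packing with weights $\beta'$ exists if and only if $G$ is 3-colorable.*

*Proof.* Given a proper coloring, permute its colors uniformly at random. Let $E_{(w,c)}$ be the event that $w$ receives color $c$, and put $E_{u'}=E_u^c$ and $E_{u''}=E_u$. This packing has weights $\beta$. Independent thinning gives the weights $\beta'$.

Conversely, take a packing and an edge $uv$ of $H_0$. Both $E_u$ and $E_{u''}$ lie in $E_{u'}^c$, so

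$$
\mathbb P(E_u\cap E_v)\le\mathbb P(E_u\setminus E_{u''})\le\mathbb P(E_{u'}^c)-\mathbb P(E_{u''})\le2\eta .
$$

By Bonferroni's inequality, the probability that none of the three events $E_{(w,c)}$ occurs is at most $9\eta$. Since $2\eta n_0+9\eta|V(G)|<1$, some sample point avoids all these failures. It defines a proper coloring. ∎

### D.3 Three arms and one mediator

Identify the three parts of $H$ with the arms. Assign each edge $e=uv$ to the arm that contains neither endpoint. Choose $\beta'_v\in(\beta_v-\eta,\beta_v)$, and put $\beta'_e=1-\beta'_u-\beta'_v>0$.

We require that a triple with one element from each arm has total weight $1$ only if it is of the form $\{u,v,uv\}$. For any other triple, the total weight minus $1$ is a nonzero affine function of $(\beta'_v)$. There are polynomially many such functions. We avoid their zeros by fixing the coordinates one at a time, on a grid with more points than there are functions.

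The data are defined as follows. Draw an edge $uv$ uniformly, and let $M(a)$ be the member of $\{u,v,uv\}$ in arm $a$. Set $A=a$ with probability $\beta'_{M(a)}$, and let $Y(a)=\mathbb 1\{A=a\}$.

**A packing implies separability:** Add the events $E_{uv}=(E_u\cup E_v)^c$. Let $U_1$ be the random edge and let $U_2$ be the sample point of the packing. Define $f_2(a,m,U_2)=\mathbb 1_{E_m}$, and let $A$ be the unique arm with $Y(a)=1$. This separated SCM generates the data.

**Separability implies a packing:** The data show that $\{A=a\}\subseteq\{Y(a)=1\}$, with equal probabilities. Hence exactly one $Y(a)$ equals $1$ almost surely. For $m$ in arm $a$, the event $E_m=\{f_2(a,m,U_2)=1\}$ has probability $\beta'_m$.

Take any triple in the support of $(M(0),M(1),M(2))$. By independence of $U_1$ and $U_2$, its three events partition the sample space. Their weights sum to $1$, so the triple is some $\{u,v,uv\}$. Every edge occurs as a mediator value and lies in only one such triple. Therefore $E_u$ and $E_v$ are disjoint for every edge $uv$.

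### D.4 Two arms and two mediators

Call the vertices and edges of $H$ *nodes*. A *link* is a pair $j=(v,e)$ with $v\in e$, and its *ends* are the nodes $v$ and $e$. Let $N$ be the number of links, and put $\beta'=(1-\eta)\beta$.

Each node $m$ receives a distribution $\lambda_m$ on labels. It assigns

- mass $\beta'_v$ to the label $v$, if $m=v$ or $m$ is an edge containing $v$;
- mass $\eta/N$ to the label $j$, for each link $j$ with end $m$;
- the remaining mass, which is positive, to a private label $\bot_m$.

Give the labels distinct rational values $\pi(\cdot)\in(0,1)$ such that the means $\bar\pi_m=\int\pi\,d\lambda_m$ are distinct. This takes polynomial time, by choosing the values $\pi(\bot_m)$ last and one at a time. Add a symbol $*$ with $\pi(*)=0$.

To define the data, draw a uniform link $J$, a uniform end $L$ of $J$, a label $\Lambda\sim\lambda_L$, and $A\sim\text{Bernoulli}(\pi(\Lambda))$. Put $\Lambda'=\Lambda$ if $\Lambda$ is $J$ or the vertex of $J$, and $\Lambda'=*$ otherwise. Set

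$$
\mathbf W(1)=(L,\Lambda,A),\qquad\mathbf W(0)=(J,\Lambda',A\,\mathbb 1\{\Lambda'\ne*\}).
$$

**Colorability implies separability:** Let $U_1=(J,L)$. With probability $1-\eta$, let $U_2$ sample a packing with weights $\beta$ and activate the vertices whose events occur. Otherwise, let it activate one uniform link.

In arm $1$, node $m$ outputs the active label in the support of $\lambda_m$, of which there is at most one. It outputs $\bot_m$ if there is none. In arm $0$, link $j=(v,e)$ outputs whichever of $v$ and $j$ is active, and $*$ if neither is. With $U_3$ uniform, put

$$
Y=\mathbb 1\{U_3<\pi(M_2)\},\qquad A=\mathbb 1\{U_3<\pi(M_2(1))\}.
$$

This separated SCM generates the data.

**Separability implies colorability:** Since $A$ is binary, $(O,T)$ determines the joint law of $(A,\mathbf W(a))$ for each $a$. Thus $A=Y(1)$ almost surely, and $A=Y(0)$ whenever $M_2(0)\ne*$.

Conditioning on $(U_1,U_2)$ shows that $\mathbb P(A=1\mid U_1,U_2)$ equals $\pi(M_2(1))$. It also equals $\pi(M_2(0))$ whenever $M_2(0)\ne*$. As $\pi$ is injective, $M_2(0)\in\{*,M_2(1)\}$ almost surely.

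Put $X_j=f_2(0,j,U_2)$ and $Z_m=f_2(1,m,U_2)$, so that $Z_m\sim\lambda_m$. Call $j$ and $m$ *matched* if $\mathbb P(M_1(0)=j,M_1(1)=m)>0$. For a matched pair, independence gives $X_j\in\{*,Z_m\}$ almost surely. Since $X_j=j$ has positive probability, $j$ can be matched only to its ends.

The probability $\mathbb P(A=1\mid M_1(0)=j)$ is a weighted average of $\bar\pi_m$ over the nodes matched to $j$. In the data, it is the midpoint of the two distinct values at the ends of $j$. Hence $j$ is matched to both ends.

For $j=(v,e)$, the event $\{X_j=v\}$ is therefore contained in both $\{Z_v=v\}$ and $\{Z_e=v\}$. All three events have probability $\beta'_v$, so they coincide almost surely. It follows that the events $E_v=\{Z_v=v\}$ are disjoint along every edge. They form a packing with weights $\beta'$, and Lemma 2 shows that $G$ is 3-colorable.

### D.5 The remaining cases

Since 3-colorability is NP-hard, the theorem holds for $(k,\ell)=(3,1)$ and $(2,2)$. Prepending a constant mediator does not change separability, because its confounder can be absorbed into $\varepsilon$.

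For $k>3$, modify Appendix D.3 as follows. With probability $1/2$, independently of the edge, choose $A$ uniformly among the additional arms. Give these arms a constant mediator and the outcome $Y(a)=\mathbb 1\{A=a\}$. In a separated SCM, their outcome events depend only on $U_2$ and belong to every partition considered there. Conditional on the complement of their union, both directions of the argument apply unchanged. ∎
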